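# DUAL SUFFICIENT CONDITIONS BEYOND CONJUGATE POINTS AND A SPECTRAL MORSE INDEX THEOREM IN HILBERT SPACE

Claude

*Autonomous unpublished manuscript*

**Abstract.** The dual sufficiency criterion for the generalized problem of Bolza yields a minimum relative to a set $T$ built from the ranges of operators $Q(t)$. In a Hilbert space all these ranges may be dense. We ask at which instants the constraint $(t,x(t))\in T$ is needed. We answer this for the functional $\int_a^b(\|\dot x\|^2-\langle Rx,x\rangle)dt$ with zero endpoints, where $R$ is bounded, measurable and self-adjoint and $T$ comes from the Jacobi equation. The conjugate instants carry a spectral measure $E$, and the Morse index on the arcs obeying the constraint on a Borel set $S$ is the rank of $E((a,b)\setminus S)$. No Fredholm or closed range assumption is made. We also prove an operator Hardy inequality. For nonsmooth problems and Lipschitz $Q$ satisfying a transversality condition, it extends the criterion to all $W^{1,2}$ variations lying in $T$.

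## 1. Introduction

Let $X$ be a real separable Hilbert space, and call an absolutely continuous function $x:[a,b]\to X$ an arc. The generalized problem of Bolza is

$$\text{(P)}\qquad \text{minimize } J(x):=l(x(a),x(b))+\int_a^b L(t,x(t),\dot x(t))\,dt$$

in the class of arcs. Here $l$ and $L$ have values in $\mathbb R\cup\{+\infty\}$, and $L$ is Lebesgue $\times$ Borel measurable. We write

$$H(t,x,p):=\sup\{\langle p,v\rangle-L(t,x,v):v\in X\}.$$

Put $W:=W^{1,2}(a,b;X)$ and $W_0:=\{x\in W:x(a)=x(b)=0\}$. A basic case of (P) is

$$\text{(V)}\qquad \text{minimize } \tfrac12 I(x):=\tfrac12\int_a^b\big(\|\dot x\|^2-\langle R(t)x,x\rangle\big)dt\quad\text{over } W_0,$$

where the operators $R(t)$ are self-adjoint and uniformly bounded, and $R(\cdot)v$ is measurable for every $v$. Every smooth Jacobi system satisfying the strengthened Legendre condition can be brought to this form [1, Lemma 9].

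Building on Zeidan [13] and Nowakowski [10], Galewska [2] gave a criterion for an arc $\bar x$ with costate $\bar p$ to minimize $J$ relative to the set $T$ of points

$$\big(t,\ \bar x(t)-Q(t)(p-\bar p(t))\big).$$

The self-adjoint function $Q$ satisfies an inequality of Riccati type, and $p$ ranges over a neighbourhood of $\bar p$ or, in the examples of [2], over $X$. Since $Q(t)$ need not be invertible, the criterion can be used beyond conjugate points. For (V), let

$$\ddot U+RU=0,\qquad U(a)=0,\qquad \dot U(a)=id. \tag{1.1}$$

Wherever it is defined, $Q=-U\dot U^{-1}$ solves the Riccati equation $\dot Q=-id-QRQ$ and has the same range as $U$. For $\bar x=\bar p=0$ we are thus led to

$$T=\{(t,x):x\in\operatorname{Ran}U(t)\}. \tag{1.2}$$

An instant $t\in(a,b)$ is *conjugate* if $U(t)$ is not invertible.

If $\dim X<\infty$, lying in $T$ amounts to finitely many linear conditions, and by Morse's theorem [9] their number is the index of $I$. Range conditions of this kind are familiar in the finite-dimensional theory (see Kratz [4]). If $\dim X=\infty$, conjugate instants can accumulate (Grossman [3]). They can even fill an interval while every $U(t)$, $t>a$, is injective with dense range. In that case no single instant imposes a closed condition. Our question is:

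*Does the minimum hold among all arcs lying in $T$, and at which instants must an arc be required to lie in $T$?*

The first part is not settled by [2], whose proof treats only those $x$ for which $p(\cdot)$ can be chosen to be an arc. For Lipschitz $Q$ with a transversality property, we show that every $W^{1,2}$ variation lying in $T$ has a square integrable costate, and that this suffices. We answer the second part completely for (V), by an index formula.

The closest earlier work is that of Biliotti, Exel, Piccione and Tausk [1]. For smooth $R$ they describe the possible conjugate sets and multiplicities. They also prove a Morse index theorem, under a closed range assumption which leaves only finitely many conjugate instants. Our formula needs no such assumption, and Example 1 shows that the answer is not determined by the conjugate set and the multiplicities.

The idea of attaching a self-adjoint operator to a smooth increasing operator function comes from Markus and Matsaev [7], [8]; see also Langer, Markus and Matsaev [6]. Our use of a divided difference kernel is modelled on their theory, and Proposition 1 below is a global, real-variable counterpart of it. The new points are the Hardy inequality, the description of the arcs lying in $T$ over an arbitrary Borel set, and the index formula.

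**DEFINITION 1.** For a Borel set $S\subset(a,b)$ and $U$ as in (1.1), put
$$\mathcal A_S:=\{x\in W_0:\ x(t)\in\operatorname{Ran}U(t)\text{ for every }t\in S\},\qquad \mathcal A:=\mathcal A_{(a,b)}.$$
The index $\operatorname{ind}(I,\mathcal A_S)\in\{0,1,\dots,\infty\}$ is the supremum of the dimensions of finite-dimensional subspaces of $\mathcal A_S$ on which $I$ is negative definite.

The results are stated in Section 2 and proved in Section 3. In Section 4 we compute the spectral measure in examples and test the hypotheses.

## 2. Main results

To let $Q$ pass through poles, we work with pairs of functions $U,V:[a,b]\to L(X;X)$ such that

**(U)** $U$ and $V$ are Lipschitz and $U^*V=V^*U$.

The setting of [2] corresponds to $U=-Q$, $V=id$, and that of [13] to $U=id$. Lipschitz operator functions are differentiable a.e. in the strong operator topology. We put $\Gamma:=V^*\dot U-U^*\dot V$ and consider the transversality condition

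**(Γ)** there are $\gamma,M>0$ such that $\langle\Gamma(t)c,c\rangle\ge\gamma\|c\|^2-M\|U(t)c\|^2$ for almost all $t$ and all $c\in X$.

**THEOREM 1.** *Assume (U). Let $u$ be an arc with $u(t)\in\operatorname{Ran}U(t)$ for every $t\in[a,b]$, and let $c(t)$ be the solution of $U(t)c=u(t)$ of least norm. Suppose that either*

*(A) $c$ is bounded, or*

*(B) condition (Γ) holds and $u\in W$.*

*Then $c\in L^2(a,b;X)$, the function $w:=\langle Vc,u\rangle$ is absolutely continuous on $[a,b]$, and*
$$\dot w=2\langle Vc,\dot u\rangle-\langle\Gamma c,c\rangle\quad a.e. \tag{2.1}$$
*In particular, let $Q$ be Lipschitz and self-adjoint with $\dot Q\le-id$ a.e. If $u\in W_0$ and $u(t)\in\operatorname{Ran}Q(t)$ for every $t$, then*
$$\int_a^b\|Q(t)^{-1}u(t)\|^2dt\le4\int_a^b\|\dot u(t)\|^2dt, \tag{2.2}$$
*where $Q(t)^{-1}u(t)$ is the preimage of least norm.*

For $Q(t)=a-t$, (2.2) is Hardy's inequality, so the constant is optimal. For $Q(t)=A-t$ with $A$ self-adjoint, take $u=\varphi v$ with a slowly varying cutoff $\varphi$. This gives $\bigcap_{t\in\mathbb R}\operatorname{Ran}(A-t)=\{0\}$, the self-adjoint case of a theorem of Putnam [11].

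Given an arc $\bar x$ and $\varepsilon,\delta\in(0,\infty]$, define
$$D(t):=\{c:\|c\|<\varepsilon,\ \|U(t)c\|<\delta\},\qquad T:=\{(t,\bar x(t)+U(t)c):c\in D(t)\}.$$
An arc $x$ lies in $T$ if $(t,x(t))\in T$ for every $t\in[a,b]$.

**THEOREM 2.** *Assume (U), and let $\bar x,\bar p$ be arcs with $J(\bar x)$ finite. Suppose that:*

*(i) $H(t,\bar x,\bar p)=\langle\bar p,\dot{\bar x}\rangle-L(t,\bar x,\dot{\bar x})$ a.e.;*

*(ii) for almost all $t$ and all $c\in D(t)$,*
$$H(t,\bar x+Uc,\bar p+Vc)-H(t,\bar x,\bar p)\le\langle\dot{\bar x},Vc\rangle-\langle\dot{\bar p},Uc\rangle+\tfrac12\langle\Gamma c,c\rangle;$$

*(iii) for all $c\in D(a)$ and $d\in D(b)$,*
$$\begin{aligned}&l(\bar x(a)+U(a)c,\ \bar x(b)+U(b)d)-l(\bar x(a),\bar x(b))\\&\qquad\ge\langle\bar p(a)+\tfrac12V(a)c,U(a)c\rangle-\langle\bar p(b)+\tfrac12V(b)d,U(b)d\rangle.\end{aligned}$$

*If $\varepsilon<\infty$, then $J(x)$ is well defined and $J(x)\ge J(\bar x)$ for every arc $x$ lying in $T$. If $\varepsilon=\infty$ and (Γ) holds, the same is true for every arc $x$ lying in $T$ with $x-\bar x\in W$.*

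The principal result concerns (V), with $U$ and $T$ given by (1.1) and (1.2). A spectral measure is understood to take values in the orthogonal projections.

**THEOREM 3.** *There exist a separable Hilbert space $\mathcal N$, a bounded surjection $\tau:W\to\mathcal N$ whose kernel is the closure of $UW=\{Uc:c\in W\}$, and a spectral measure $E$ on $[a,b]$ acting in $\mathcal N$, such that*
$$\tau(\varphi x)=\Big(\int\varphi\,dE\Big)\tau x\quad\text{for all }x\in W\text{ and all real Lipschitz }\varphi. \tag{2.3}$$
*They have the following properties.*

*(a) An instant $t\in(a,b)$ is conjugate if and only if $t\in\operatorname{supp}E$. Moreover, $\operatorname{rank}E(\{t\})=\dim\ker U(t)$.*

*(b) For every Borel set $S\subset(a,b)$, the closure of $\mathcal A_S$ is $\{x\in W_0:E(S)\tau x=0\}$.*

*(c) For every Borel set $S\subset(a,b)$,*
$$\operatorname{ind}(I,\mathcal A_S)=\operatorname{rank}E\big((a,b)\setminus S\big). \tag{2.4}$$

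*(d) $I\ge0$ on $\overline{\mathcal A}$. For every $x\in W_0\setminus\overline{\mathcal A}$, the functional $I$ is unbounded below on $x+\mathcal A$.*

When $S=\emptyset$ and there are finitely many conjugate instants, (2.4) is the index theorem of [9] and [1]. Part (d) shows that $\overline{\mathcal A}$ is a maximal subspace on which $I$ is nonnegative.

**COROLLARY 1.** *The zero arc minimizes $I$ among the arcs $x\in W_0$ such that*

1. *$(t,x(t))\in T$ for all $t$ in a Borel set $S\subset(a,b)$, if and only if $E((a,b)\setminus S)=0$;*
2. *$(t,x(t))\in T$ for almost all $t$, if and only if $E$ is absolutely continuous on $(a,b)$;*
3. *$x(t)\in\overline{\operatorname{Ran}U(t)}$ for all $t$, if and only if $E$ is purely atomic.*

## 3. Proofs of main results

The letter $C$ denotes constants depending only on the interval and the operator data. We begin with a form of Friedrichs' commutator lemma.

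**LEMMA 1.** *Let $U$ be Lipschitz, $q\in\{1,2\}$, $u\in W^{1,q}(\alpha,\beta;X)$, and $u=Uc$ a.e. with $c\in L^q$. Put $c_h(t):=h^{-1}\int_t^{t+h}c$. Then, for every $\beta'<\beta$, $Uc_h\to u$ in $W^{1,q}(\alpha,\beta';X)$ as $h\downarrow0$.*

Proof. We have $c_h\to c$ in $L^q$, and
$$\frac{d}{dt}(Uc_h)=\dot Uc_h+\frac{u(t+h)-u(t)}h-\frac{U(t+h)-U(t)}h\,c(t+h).$$
By continuity of translations and dominated convergence, the three terms tend in $L^q$ to $\dot Uc$, $\dot u$ and $-\dot Uc$. ∎

**Proof of Theorem 1.** As $\eta\downarrow0$, the continuous functions $(U^*U+\eta)^{-1}U^*u$ converge pointwise to $c$, and their norms increase. Hence $c$ is measurable and $g:=\|c\|$ is lower semicontinuous. With $p=Vc$ we have
$$w(t)-w(s)=\langle p(t)+p(s),u(t)-u(s)\rangle+\big\langle\big(U(s)^*V(t)-V(s)^*U(t)\big)c(t),c(s)\big\rangle .$$
By (U) it follows that
$$|w(t)-w(s)|\le C\big(g(t)+g(s)\big)\|u(t)-u(s)\|+C|t-s|\,g(t)g(s). \tag{3.1}$$

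If $c$ is any arc and $u=Uc$, then (2.1) follows from the product rule, because $\langle V\dot c,Uc\rangle=\langle U\dot c,Vc\rangle=\langle\dot u-\dot Uc,Vc\rangle$. We apply this to $c_h$ and use Lemma 1.

In case (A) we take $q=1$ and note that $c_h\to c$ boundedly a.e. Thus (2.1) holds in the sense of distributions. By (3.1), $w$ is absolutely continuous, and this case is finished.

In case (B) we take $q=2$. Then (2.1) holds in the sense of distributions on each interval where $g\in L^2$. We continue in three steps, the last being the category argument familiar from Denjoy integration.

*Step 1. If $g\in L^2(\alpha,\beta)$, then $w$ is absolutely continuous on $[\alpha,\beta]$.*

The function $w$ agrees a.e. with an absolutely continuous function $\tilde w$. Fix $s\in[\alpha,\beta]$. Since $g^2$ is integrable and $|t-s|^{-1}$ is not, there are $t_n\to s$ with $w(t_n)=\tilde w(t_n)$ and $|t_n-s|g(t_n)^2\to0$. As $\|u(t)-u(s)\|\le|t-s|^{1/2}\|\dot u\|_{L^2}$, inequality (3.1) gives $w(t_n)\to w(s)$. Hence $w(s)=\tilde w(s)$.

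Integrating (2.1) and using (Γ), we now obtain
$$\frac\gamma2\int_\alpha^\beta g^2\le w(\alpha)-w(\beta)+\int_\alpha^\beta m,\qquad m:=C(\|\dot u\|^2+\|u\|^2). \tag{3.2}$$

*Step 2. If $g\in L^2_{loc}(\alpha,\beta)$, then $g\in L^2(\alpha,\beta)$.*

Fix $s\in(\alpha,\beta)$ and put $G(t):=\int_s^tg^2$. Apply (3.2) on $[s,t]$, and (3.1) to the pair $t,\beta$. Since $g(\beta)<\infty$, there is a number $C_1$ independent of $t$ with
$$G(t)\le C_1+C_1(\beta-t)^{1/2}g(t),\qquad s<t<\beta .$$
If $G(t)\to\infty$ as $t\to\beta$, then a.e. near $\beta$
$$\frac d{dt}\Big(-\frac1G\Big)=\frac{g^2}{G^2}\ge\frac1{4C_1^2(\beta-t)} .$$
This is impossible, since $1/G$ is bounded there. The endpoint $\alpha$ is treated symmetrically.

*Step 3. We have $g\in L^2(a,b)$.*

Let $F$ be the closed set of points having no neighbourhood in $[a,b]$ on which $g\in L^2$, and suppose that $F\ne\emptyset$. The sets $F\cap\{g\le n\}$ are closed and cover $F$. By Baire's theorem, some $t_0\in F$ has a neighbourhood $[\alpha,\beta]$ in $[a,b]$ such that $g$ is bounded, say by $n$, on
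$$F':=(F\cap[\alpha,\beta])\cup\{\alpha,\beta\}.$$
Step 2 applies to each component $(\alpha_j,\beta_j)$ of $[\alpha,\beta]\setminus F'$. Its endpoints belong to $F'$, so (3.2) and (3.1) give
$$\frac\gamma2\int_{\alpha_j}^{\beta_j}g^2\le\int_{\alpha_j}^{\beta_j}\big(2Cn\|\dot u\|+Cn^2+m\big).$$
Summing over $j$ we get $g\in L^2(\alpha,\beta)$, which contradicts $t_0\in F$.

Steps 1 and 3 prove case (B). Finally, let $U=-Q$, $V=id$ and $u\in W_0$. Then $\Gamma\ge id$ and $w(a)=w(b)=0$. So (2.1) gives $\|c\|_{L^2}^2\le2\|c\|_{L^2}\|\dot u\|_{L^2}$, which proves (2.2). ∎

**Proof of Theorem 2.** Put $u:=x-\bar x$. The least norm solution $c(t)$ belongs to $D(t)$, and Theorem 1 applies. The definition of $H$, conditions (i), (ii) and formula (2.1) give, a.e.,
$$\begin{aligned}L(t,x,\dot x)-L(t,\bar x,\dot{\bar x})&\ge\langle\bar p,\dot u\rangle+\langle\dot{\bar p},u\rangle+\langle Vc,\dot u\rangle-\tfrac12\langle\Gamma c,c\rangle\\&=\frac d{dt}\Big(\langle\bar p,u\rangle+\frac w2\Big).\end{aligned}$$
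The function in brackets is absolutely continuous, so $J(x)$ is well defined. We integrate and add (iii). ∎

From now on $U$ is given by (1.1), and $R$ is extended by zero to $\mathbb R$. Let $Y$ solve the same equation with $Y(a)=id$, $\dot Y(a)=0$. The fundamental matrix is invertible, and since Wronskians are constant,
$$\begin{pmatrix}Y&U\\\dot Y&\dot U\end{pmatrix}^{-1}=\begin{pmatrix}\dot U^*&-U^*\\-\dot Y^*&Y^*\end{pmatrix}.$$
Multiplying in both orders gives
$$U^*\dot U=\dot U^*U,\qquad Y^*\dot U-\dot Y^*U=id, \tag{3.3}$$
$$YU^*=UY^*,\qquad\dot Y\dot U^*=\dot U\dot Y^*,\qquad Y\dot U^*-U\dot Y^*=\dot UY^*-\dot YU^*=id. \tag{3.4}$$

Define
$$\mathcal N:=\{\ell\in W^*:\ \ell(Uc)=0\text{ for all }c\in W\}.$$
This closed subspace is invariant under multiplication by real Lipschitz functions, where $(\varphi\ell)(x):=\ell(\varphi x)$. Let $Z$ be multiplication by $t$ on $\mathcal N$. Maps defined on $W$ are applied to functions on $\mathbb R$ by restriction.

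**PROPOSITION 1.** *There is an inner product $[\cdot,\cdot]$ on $\mathcal N$, with norm $|\cdot|$ equivalent to that of $W^*$, for which $Z$ is self-adjoint. The bounded operator $\tau:W\to\mathcal N$ defined by $[\tau x,\ell]=\ell(x)$ has a bounded right inverse $\Lambda$. Moreover, there is $h_0>0$ such that*
$$|\tau x|^2\le h\int\|\dot x\|^2 \tag{3.5}$$
*whenever $x\in W^{1,2}(\mathbb R;X)$ vanishes outside an interval of length $h\le h_0$.*

Proof. All intervals and supports below are contained in $[a-1,b+1]$.

*Step 1. The form.* Put $K(t,s):=U(t)Y(s)^*-Y(t)U(s)^*$. By (3.4), on the diagonal
$$K=0,\qquad K_t=id,\qquad K_s=-id,\qquad K_{ts}=0.$$
Also $K_{tt}=-R(t)K$ and $K_{stt}=-R(t)K_s$. Integrating in $t$, we find that $\Theta:=K-(t-s)id$ satisfies
$$\Theta=O(|t-s|^3),\qquad\Theta_t,\Theta_s=O(|t-s|^2),\qquad\Theta_{ts}=O(|t-s|).$$
Let $k(t,s):=K(t,s)/(t-s)$ and $k(t,t):=id$. Then $k(t,s)^*=k(s,t)$ and $k=id+r$, where $r$ is of class $C^1$ and, off the diagonal,
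$$r=O(|t-s|^2),\qquad r_t,r_s=O(|t-s|),\qquad r_{ts}=O(1). \tag{3.6}$$

Every $\ell\in W^*$ can be written uniquely as
$$\ell(x)=\langle e,x(a)\rangle+\int_a^b\langle f,\dot x\rangle,\qquad e\in X,\ f\in L^2. \tag{3.7}$$
Extend $f$ by $e$ to the left and by $0$ to the right. Then $\ell(x)=\int_{\mathbb R}\langle f,\dot x\rangle$ for compactly supported $x$. Define
$$\langle(\Lambda\ell)(t),v\rangle:=\ell\big(k(\cdot,t)v\big),\qquad[\ell,\ell_1]:=\ell_1(\Lambda\ell).$$
For compactly supported Lipschitz $\varphi$ we have
$$\Lambda(\varphi\ell)(t)=\int\partial_s\big(\varphi(s)k(t,s)\big)f(s)\,ds.$$
By (3.6) this function is Lipschitz, and if $f_1$ represents $\ell_1$, then
$$[\varphi\ell,\varphi\ell_1]=\iint\big\langle\partial_t\partial_s\big(\varphi(t)\varphi(s)k(t,s)\big)f(s),f_1(t)\big\rangle\,ds\,dt. \tag{3.8}$$
Taking $\varphi=1$ on $[a,b]$, we see that $\Lambda:W^*\to W$ is bounded and that $[\cdot,\cdot]$ is bounded and symmetric.

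*Step 2. Multiplications are symmetric.* Let $\ell,\ell_1\in\mathcal N$, and define $d\in X$ by $\langle d,v\rangle=\ell(Yv)$. Then
$$\big\langle t(\Lambda\ell)(t)-(\Lambda Z\ell)(t),v\big\rangle=-\ell\big(K(\cdot,t)v\big)=\ell\big(Y(\cdot)U(t)^*v\big)=\langle U(t)d,v\rangle .$$
Since $\ell_1(Ud)=0$, we obtain $[\ell,Z\ell_1]=[Z\ell,\ell_1]$. Polynomials are dense in $W^{1,2}(a,b)$, and $\|\varphi x\|_W\le C\|\varphi\|_{W^{1,2}}\|x\|_W$. Therefore
$$[\varphi\ell,\ell_1]=[\ell,\varphi\ell_1]\quad\text{for all Lipschitz }\varphi. \tag{3.9}$$

*Step 3. Nonnegativity.* Let $\varphi$ vanish outside an interval $\Delta$ of length $h$, with $|\varphi|\le1$ and $|\dot\varphi|\le4/h$. By (3.6), the kernel $\partial_t\partial_s(\varphi(t)\varphi(s)r)$ is bounded independently of $h$. The integral (3.8) is unchanged when constants are added to $f$ and $f_1$. Hence, for every $v\in X$,
$$\Big|[\varphi\ell,\varphi\ell]-\Big\|\int\dot\varphi f\Big\|^2\Big|\le Ch\int_\Delta\|f-v\|^2. \tag{3.10}$$

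Let $\varphi_j(t):=\cos(\pi(t-jh/2)/h)$ for $|t-jh/2|\le h/2$, and $\varphi_j:=0$ elsewhere. Then $\sum\varphi_j^2=1$. We sum (3.10), with $v=0$, over those $j$ for which the support of $\varphi_j$ meets $[a,b]$. By (3.9), for $\ell\in\mathcal N$,
$$[\ell,\ell]=\sum_j[\varphi_j\ell,\varphi_j\ell]\ge-Ch\int_{a-1}^{b+1}\|f\|^2 .$$
Letting $h\to0$ gives $[\ell,\ell]\ge0$.

It follows that, for finitely many Lipschitz functions $\psi_j$,
$$\sum\psi_j^2\le1\quad\Longrightarrow\quad\sum[\psi_j\ell,\psi_j\ell]\le[\ell,\ell]. \tag{3.11}$$
Indeed, adjoin $(1+\eta-\sum\psi_j^2)^{1/2}$ to the family, use (3.9), and let $\eta\downarrow0$.

*Step 4. Coercivity.* Let $\Delta$ have length $h$, let $f_\Delta$ be the mean of $f$ over $\Delta$, and put $\sigma:=\int_\Delta\|f-f_\Delta\|^2$. Let $\psi_{nj}$ be the tent functions of height $1$ on the dyadic subintervals of $\Delta$ of length $h_n=2^{-n}h$. The functions $\frac12\sqrt{h_n}\,\dot\psi_{nj}$ are the nonconstant Haar functions on $\Delta$. Parseval's identity, (3.10) with $v=f_\Delta$, and (3.11) yield
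$$\sigma=\sum_{n\ge0}\frac{h_n}4\sum_j\Big\|\int\dot\psi_{nj}f\Big\|^2\le\sum_{n\ge0}\frac{h_n}4\big([\ell,\ell]+Ch_n\sigma\big)=\frac h2[\ell,\ell]+\frac C3h^2\sigma .$$
Choose $h_0\le1/2$ with $Ch_0^2/3\le1/2$. Then
$$\int_\Delta\|f-f_\Delta\|^2\le h[\ell,\ell]\quad\text{for }h\le h_0. \tag{3.12}$$

Take a finite chain of intervals of length $h_0$, overlapping by halves. Let it start to the right of $b$, where $f=0$, and end to the left of $a$, where $f=e$. By (3.12), consecutive means differ by at most $C[\ell,\ell]^{1/2}$. Hence
$$\|e\|^2+\int_a^b\|f\|^2\le C[\ell,\ell],$$
and the two norms on $\mathcal N$ are equivalent.

Thus $Z$ is self-adjoint and $\tau$ is well defined and bounded. The definition of $[\cdot,\cdot]$ gives $\tau\Lambda\ell=\ell$. If $x$ vanishes outside $\Delta$, then $\ell(x)=\int_\Delta\langle f-f_\Delta,\dot x\rangle$, so (3.12) implies (3.5). ∎

The spectrum of $Z$ lies in $[a,b]$, because $(t-\lambda)^{-1}$ is Lipschitz on $[a,b]$ for real $\lambda\notin[a,b]$. Let $E$ be the spectral measure of $Z$. Polynomial approximation shows that $\varphi(Z)\ell=\varphi\ell$ for Lipschitz $\varphi$. Then (3.9) gives (2.3), and the Hahn–Banach theorem gives $\ker\tau=\overline{UW}$.

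The next lemma connects $E$ with the pointwise constraint.

**LEMMA 2.** *Let $x\in W$, and let $x(t)\in\operatorname{Ran}U(t)$ for all $t$ in a Borel set $S\subset[a,b]$. Then $E(S)\tau x=0$.*

Proof. Put $\mu:=|E(\cdot)\tau x|^2$, and extend $x$ by constants. Fix $t\in S$ and write $x(t)=U(t)c$. The function $z:=x-U(\cdot)c$ satisfies $z(t)=0$ and $\tau z=\tau x$. Let $\varphi$ be the piecewise linear cutoff equal to $1$ on $[t-h,t+h]$ and to $0$ outside $[t-2h,t+2h]$. Since $z(t)=0$,
$$\int\Big\|\frac d{ds}(\varphi z)\Big\|^2\le C\int_{t-2h}^{t+2h}\|\dot z\|^2\to0\quad\text{as }h\to0. \tag{3.13}$$
By (2.3) and (3.5),
$$\mu([t-h,t+h])\le|\tau(\varphi z)|^2=o(h).$$

Given $\eta>0$, let $S_n$ be the set of $t\in S$ such that $\mu([t-h,t+h])\le\eta h$ for all $h\le1/n$. Divide $[a,b]$ into equal intervals of length at most $1/n$ and keep those meeting $S_n$. This shows that the outer $\mu$-measure of $S_n$ is at most $\eta(b-a)$. The sets $S_n$ increase to $S$ and $\eta$ is arbitrary, so $\mu(S)=0$. ∎

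In particular, $E(\{a,b\})\tau x=0$ for $x\in W_0$. By a *cutoff* we now mean a Lipschitz function with compact support in $(a,b)$. By (3.13), each $x\in W_0$ is a limit of arcs $\chi x$ with $\chi$ a cutoff. Consequently
$$\mathcal M:=W_0\cap\ker\tau=\overline{UW_0}.$$
For $x=Uc$ with $c\in W_0$, (3.3) gives the classical identity of Jacobi,
$$\|\dot x\|^2-\langle Rx,x\rangle=\|U\dot c\|^2+\frac d{dt}\langle\dot Uc,Uc\rangle .$$
Therefore
$$I\ge0\quad\text{on }\mathcal M. \tag{3.14}$$

We write $I(\cdot,\cdot)$ for the bilinear form of $I$. The arcs in the following lemma take the place of broken Jacobi fields, which need not exist here.

**LEMMA 3.** *Let $F\subset(a,b)$ be compact. There is a linear map $\ell\mapsto y_\ell$ from $\operatorname{Ran}E(F)$ to $\mathcal M$ such that $I(y_\ell,x)=\ell(x)$ for all $x\in W_0$. Consequently,*
$$I(x-\lambda y_\ell)=I(x)-2\lambda[\tau x,\ell]\qquad(x\in W_0,\ \lambda\in\mathbb R). \tag{3.15}$$

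Proof. Let $c\in L^2$ be the function representing the functional $x\mapsto\ell(Yx)$ as in (3.7). Since $\ell=\chi\ell$ for a cutoff $\chi$, the function $c$ is constant near $a$ and zero near $b$. For $x\in W_0$ we have $\int\langle c,\dot x\rangle=\ell(Yx)$. Replace $x$ first by $U^*x$ and then by $\dot U^*x$. By (3.4),
$$\int\big(\langle\dot Uc,x\rangle+\langle Uc,\dot x\rangle\big)=\ell(UY^*x)=0,$$
$$\int\big(\langle\dot Uc,\dot x\rangle-\langle RUc,x\rangle\big)=\ell(x+U\dot Y^*x)=\ell(x).$$
The first identity says that $Uc$ agrees a.e. with some $y_\ell\in W$ whose derivative is $\dot Uc$. Since $U(a)=0$, the behaviour of $c$ near the endpoints gives $y_\ell\in W_0$. The second identity says that $I(y_\ell,x)=\ell(x)$. By Lemma 1, $y_\ell\in\overline{UW}$, so $y_\ell\in\mathcal M$. Finally $I(y_\ell)=\ell(y_\ell)=0$, which gives (3.15). ∎

**Proof of Theorem 3.** It remains to prove (a)–(d).

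*(a)* Fix $t_0\in(a,b)$. By (3.13), the closure of $(t-t_0)W$ is $\{x:x(t_0)=0\}$. Hence
$$\operatorname{Ran}E(\{t_0\})=\ker(Z-t_0)=\{x\mapsto\langle v,x(t_0)\rangle:\ U(t_0)^*v=0\}. \tag{3.16}$$
By (3.3) and (3.4), $\dot U(t_0)$ maps $\ker U(t_0)$ bijectively onto $\ker U(t_0)^*$, with inverse $Y(t_0)^*$. This proves the formula for the rank.

If $U(t_0)$ is invertible, then $\varphi W\subset UW$ for all Lipschitz $\varphi$ supported near $t_0$. Thus $\varphi(Z)=0$ for such $\varphi$, and $t_0\notin\operatorname{supp}E$.

Conversely, let $t_0\notin\operatorname{supp}E$. The pair $(U,\dot U)$ has $\Gamma=\dot U^*\dot U+U^*RU$, and it satisfies (U) and (Γ) by (3.3). Integrating (2.1) for $c\in W_0$ gives $\|c\|_{L^2}\le C\|Uc\|_W$. By weak compactness, every $x\in\mathcal M$ therefore equals $Uc$ a.e., with $\|c\|_{L^2}\le C\|x\|_W$.

Fix a cutoff $\chi$ equal to $1$ near $t_0$ and vanishing on $\operatorname{supp}E$. For each unit vector $v$ we have $\chi v\in\mathcal M$. Writing $\chi v=Uc$, we get for small $h$
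$$2h=\int_{t_0-h}^{t_0+h}\langle c,U^*v\rangle\le C_2h^{1/2}\big(\|U(t_0)^*v\|+h\big),$$
with $C_2$ independent of $v$ and $h$. Fixing $h$ small enough shows that $U(t_0)^*$ is bounded below. Thus $U(t_0)$ is surjective. It is also injective, since $\ker U(t_0)\cong\ker U(t_0)^*$.

*(b)* Lemma 2 gives one inclusion. For the other, let $x\in W_0$ satisfy $E(S)\tau x=0$, and put $B:=(a,b)\setminus S$. Then $\tau x=E(B)\tau x$. Multiplying by cutoffs, we may assume that $x=\chi x$ for a cutoff $\chi$. For compact $F\subset B$ put
$$x_F:=x-\chi\,\Lambda E(B\setminus F)\tau x .$$
Then $x_F\in W_0$, and $\tau x_F=E(F)\tau x$ because $\chi(Z)\tau x=\tau x$. By inner regularity of the measure $|E(\cdot)\tau x|^2$, the arc $x_F$ can be made arbitrarily close to $x$. So it suffices to approximate $x_F$.

On the open set $O:=(a,b)\setminus F$, which contains $S$, choose a locally finite family of smooth functions $\varphi_j$, $j\ge1$, with compact supports in $O$ and $\sum\varphi_j^2=1$. By (2.3), $\varphi_jx_F\in\ker\tau=\overline{UW}$. Given $\eta>0$, we can therefore choose $c_j\in W$ with
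$$\|\varphi_jUc_j-\varphi_j^2x_F\|_W<2^{-j}\eta.$$
The arc
$$\tilde x:=x_F+\sum_j\big(\varphi_jUc_j-\varphi_j^2x_F\big)$$
belongs to $W_0$ and is within $\eta$ of $x_F$. For every $t\in O$ we have $\tilde x(t)=U(t)\sum_j\varphi_j(t)c_j(t)$, where the sum is finite. Hence $\tilde x\in\mathcal A_S$.

*(c)* By (3.14), $\tau$ is injective on any subspace of $\mathcal A_S$ on which $I$ is negative definite. By Lemma 2 it maps such a subspace into $\operatorname{Ran}E(B)$. Thus $\operatorname{ind}(I,\mathcal A_S)\le\operatorname{rank}E(B)$.

Now let $n\le\operatorname{rank}E(B)$ be finite. By inner regularity there is a compact set $F\subset B$ such that $\operatorname{Ran}E(F)$ contains a subspace $\mathcal N_0$ of dimension $n$. Take a cutoff $\chi$ equal to $1$ on $F$, and put
$$z_\ell:=\chi\Lambda\ell-\lambda y_\ell,\qquad\ell\in\mathcal N_0 .$$
Then $\tau z_\ell=\ell$, so $z_\ell\in\overline{\mathcal A_S}$ by (b). By (3.15),
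$$I(z_\ell)=I(\chi\Lambda\ell)-2\lambda|\ell|^2,$$
which is negative definite on $\mathcal N_0$ for large $\lambda$. Approximating a basis of $\{z_\ell\}$ by elements of $\mathcal A_S$ gives $\operatorname{ind}(I,\mathcal A_S)\ge n$.

*(d)* By (b), $\overline{\mathcal A}=\mathcal M$, so (3.14) gives the first assertion. If $x\in W_0\setminus\mathcal M$, then $\ell:=E(F)\tau x\ne0$ for some compact $F\subset(a,b)$. By (3.15),
$$I(x-\lambda y_\ell)=I(x)-2\lambda|\ell|^2\to-\infty\quad\text{as }\lambda\to\infty.$$
Since $\lambda y_\ell\in\overline{\mathcal A}$ and $I$ is continuous, the proof is complete. ∎

**Proof of Corollary 1.** Assertion 1 follows from (2.4). Assertion 2 follows by applying it to all Borel sets of full Lebesgue measure.

For assertion 3, let $S$ be the set of atoms of $E$ in $(a,b)$, which is countable since $\mathcal N$ is separable. By (3.16), $E(\{t\})\tau x=0$ if and only if $x(t)\in\overline{\operatorname{Ran}U(t)}$. By Theorem 3(b), the arcs in assertion 3 therefore form the space $\overline{\mathcal A_S}$, and assertion 1 applies. ∎

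## 4. Examples

We first show that all three spectral types occur, already for constant $R$.

**EXAMPLE 1.** Let $a=0$, let $A$ be a self-adjoint operator with spectrum $\sigma(A)\subset(b/2,b)$ and spectral measure $E_A$, and put $R=\pi^2A^{-2}$. Then
$$U(t)=\pi^{-1}A\sin(\pi tA^{-1})=t(t-A)G(t),$$
where $G$ is smooth and invertible on $[0,b]$. So $UW=t(t-A)W$, and the conjugate set is $\sigma(A)$. For $v\in X$ put
$$\ell_v(x):=\langle v,x(0)\rangle+\int_0^b\big\langle E_A((t,b))v,\dot x(t)\big\rangle dt .$$
For $z\in X$ and Lipschitz $\varphi$ we have $\ell_v(\varphi z)=\langle\varphi(A)v,z\rangle$. The products $\varphi z$ span a dense subspace of $W$. Hence $\ell_v\in\mathcal N$ and $\varphi\ell_v=\ell_{\varphi(A)v}$. In particular, $\ell_v\in\operatorname{Ran}E((0,b))$.

Conversely, by Theorem 3(a), any $\ell\in\operatorname{Ran}E((0,b))$ belongs to $Z\mathcal N$, and so it vanishes on $(t-A)W$. Thus $\ell(t^nz)=\ell(A^nz)$ for all $n$. It follows that $\ell=\ell_v$, where $v$ represents $\ell$ on constant functions. The isomorphism $v\mapsto\ell_v$ therefore intertwines $E_A$ with the restriction of $E$ to $(0,b)$, and
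$$\operatorname{ind}(I,\mathcal A_S)=\operatorname{rank}E_A\big((0,b)\setminus S\big).$$

Let $A$ be multiplication by the variable in $L^2(\mu)$, where $\mu$ is a finite measure without atoms whose support is an interval $\Delta\subset(b/2,b)$. The conjugate set is $\Delta$, and every $U(t)$, $0<t\le b$, is injective with dense range. The index of $I$ on $W_0$ is infinite, yet $I\ge0$ on $\mathcal A$.

If $\mu$ is Lebesgue measure on $\Delta$, then $I\ge0$ on $\mathcal A_S$ exactly when $S$ contains almost all of $\Delta$. If $\mu$ is carried by a Borel set $N\subset\Delta$ of Lebesgue measure zero, then the constraint on $N$ alone gives $I\ge0$. In this case the arcs satisfying the constraint at all instants outside $N$ are dense in $W_0$.

**EXAMPLE 2.** Consider the action of an infinite chain of oscillators on the time interval $[0,2]$:
$$X=\ell^2(\mathbb Z),\qquad(Rx)_n=(6+q_n)x_n-x_{n-1}-x_{n+1},\qquad0\le q_n\le1 .$$
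Here $\sigma(R)\subset[4,9]$, so Example 1 applies with $A=\pi R^{-1/2}$.

For $q=0$ the spectrum is absolutely continuous, and it is enough to require $(t,x(t))\in T$ almost everywhere. For independent, uniformly distributed $q_n$ the spectrum is almost surely pure point [5], and it is enough to impose the constraint at countably many instants.

For the Fibonacci sequence of zeros and ones, the spectrum is purely singular continuous and has Lebesgue measure zero [12]. The sections of $T$ are then dense for all $t>0$ and equal to $X$ for almost all $t$. Still, the constraint lowers the index from $\infty$ to $0$.

**EXAMPLE 3.** We show that two hypotheses of Theorem 2 cannot be dropped. In both cases $X=\mathbb R$, $\bar x=\bar p=0$, $V=1$, $\delta=\infty$, and the endpoints are fixed at $0$.

(1) On $[-1,1]$ take $U(t)=t$, $\varepsilon=\infty$ and $L=xv/t-x^2/(2t^2)$ for $t\neq0$. Then $\Gamma=1$ and $H(t,tc,c)=c^2/2$, so (U), (Γ) and (i)–(iii) hold. Let $x(t)=0$ for $t\le0$ and $x(t)=\sqrt t\,(1-t)$ for $t>0$. This arc lies in $T$, and $\dot x\in L^q$ for every $q<2$, but $J(x)=-1/2$. So the exponent $2$ is sharp.

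(2) On $[0,3\pi/2]$ take $L=(v^2-x^2)/2$. Let $U=-Q$ be the $\pi/4$-periodic function equal to $\tan(t+\pi/8)$ on $[0,\pi/4)$. Conditions (i)–(iii) hold, and for every $\varepsilon>0$ the set $T$ contains a tube around $\bar x$. However, $J(\eta\sin(2t/3))<0$ for all $\eta\ne0$. Thus differentiability of $Q$ almost everywhere, as assumed in [2], does not suffice. Under that assumption alone, the conclusion of [2, Theorem 1] must be read as referring to the arcs with absolutely continuous $p$ that its proof treats.

**REMARK 1.** Theorem 2 also applies to $L=\frac12\langle P(t)v,v\rangle-\frac12\langle R(t)x,x\rangle$ with $P$ self-adjoint, bounded, uniformly positive and merely measurable. The solution of $\dot U=P^{-1}V$, $\dot V=-RU$, $U(a)=0$, $V(a)=id$ has $\Gamma=V^*P^{-1}V+U^*RU$. It satisfies (U) and (Γ), and (ii) holds with equality. So the functional is nonnegative on the arcs of $W_0$ lying in $T$. We do not claim Theorem 3 in this generality, since the estimates (3.6) are then unavailable.
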